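# A Short Convergence Proof for a Smoothing Newton-Like Method for Nonlinear Systems of Equalities and Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the convergence theorems of Yang, Chen and Tong for their smoothing Newton-like method. If the Jacobian of the smoothed system has full row rank whenever the smoothing parameter is positive, then every accumulation point is a solution. If, in addition, the constraint gradients are Lipschitz continuous on the initial level set and all generalized Jacobians at an accumulation point have full row rank, then the whole sequence converges to that point quadratically. The proof uses no semismoothness theory and treats square and underdetermined systems together. It rests on Euler's identity for the smoothing function and on one telescoping sum. It also shows that the condition on generalized Jacobians can be weakened to a bound on the pseudoinverses at the nearby iterates.

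**AMS subject classifications:** 65K05, 90C30

**Key words:** Systems of equalities and inequalities, smoothing Newton method, Moore-Penrose inverse, Euler's identity, quadratic convergence.

## 1. Introduction

This paper concerns the convergence of a smoothing Newton-like method for the system

$$\begin{cases} c_i(x)=0, & i\in E=\{1,\dots,m_e\},\\ c_i(x)\le 0, & i\in I=\{m_e+1,\dots,m\},\end{cases}\tag{1.1}$$

where $c=(c_1,\dots,c_m)^T:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $m\le n$. Yang, Chen and Tong in [1] rewrote (1.1) as an equation $H(z)=0$ by means of a Chen-Mangasarian smoothing function [2]. They applied to it the method of Qi, Sun and Zhou [3], with steps of minimum norm. Their main results are global convergence [1, Theorem 4.2] and quadratic convergence [1, Theorem 4.3], under the rank and Lipschitz assumptions recalled in Section 4.

Newton methods for such systems have a long history. Pshenichnyi in [4] and Robinson in [5] used steps that solve the linearization of (1.1). For smooth equations, Ben-Israel in [6] used Moore-Penrose steps; Walker and Watson in [7] proved local quadratic convergence in the underdetermined case; Polyak and Tremba in [8] analyzed damped versions by bounding each step by the residual and summing. For nonsmooth underdetermined equations, Pinta in [9] obtained superlinear decrease of the distance to the solution set under uniform Newton differentiability and further regularity conditions.

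The proof of the rate in [1] follows the semismooth approach of [3]. It needs the theory of semismooth maps [10], the strong semismoothness of the smoothing function [11] and a composition theorem [12]. Moreover, its estimate (4.3) treats $H'(z^k)^+H'(z^k)$ as the identity, which is justified only when $m=n$.

Our aim is a proof that needs none of these tools and is valid for all $m\le n$. It has two ingredients.

1. By Euler's identity, the smoothing Newton step solves the linearization of the *unsmoothed* system (1.1). The residual after a full step is therefore controlled by the Taylor remainder of $c$.
2. Where the pseudoinverses are bounded, the line search bounds the length of each step by a multiple of the decrease of the residual. One summation then gives both convergence of the whole sequence and an error bound.

The second device is known; see [8] and, for descent methods, Absil, Mahony and Andrews [13]. Lemma 3.1 and the argument with a rejected trial step in Theorem 4.1 are standard, as in [3]. Euler's identity is also a familiar tool for homogeneous complementarity functions such as that of Fischer [14]. What we add is the first observation, which we have not seen used for this method, and its combination with the second. Every step is proved below.

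Section 2 records the properties of the smoothing function. Section 3 recalls the algorithm and estimates a single step. Section 4 proves the convergence theorems. Section 5, on which the proofs do not depend, examines the rank assumptions. It shows in particular that the generalized Jacobian condition of [1] can hold only when $I=\emptyset$, whereas the weaker condition used here can hold when $I\neq\emptyset$.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbb R_+=[0,\infty)$ and $\mathbb R_{++}=(0,\infty)$. For a matrix $A$ of full row rank, $A^+=A^T(AA^T)^{-1}$. For a locally Lipschitz map $H$, the generalized Jacobian $\partial H(z)$ is the convex hull of all limits of $H'(y^j)$ as $y^j\to z$ through points of differentiability.

## 2. The smoothing function and its properties

For $\mu>0$ and $\omega\in\mathbb R$, let

$$\phi(\mu,\omega)=\mu\ln(1+e^{\omega/\mu}).$$

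Put $q(\mu,\omega)=\phi(|\mu|,\omega)$ for $\mu\ne0$, and $q(0,\omega)=\max\{0,\omega\}$. For $z=(u,x)\in\mathbb R\times\mathbb R^n$, define

$$H(z)=\begin{pmatrix}u\\ (c_i(x))_{i\in E}\\ (q(u,c_i(x)))_{i\in I}\end{pmatrix}.$$

Then $H(z)=0$ if and only if $u=0$ and $x$ solves (1.1).

**Lemma 2.1.** *For $\mu>0$ and $\omega\in\mathbb R$,*

$$\phi=\mu\,\partial_\mu\phi+\omega\,\partial_\omega\phi,\qquad 0<\partial_\mu\phi<1,\qquad 0<\partial_\omega\phi<1,\tag{2.1}$$

$$\max\{0,\omega\}\le\phi(\mu,\omega)\le\mu+\max\{0,\omega\}.\tag{2.2}$$

*The map $H$ is locally Lipschitz on $\mathbb R^{n+1}$ and continuously differentiable on $\mathbb R_{++}\times\mathbb R^n$.*

*Proof.* With $t=\omega/\mu$ and $s=e^t/(1+e^t)\in(0,1)$, we have

$$\partial_\omega\phi=s,\qquad \partial_\mu\phi=\ln(1+e^t)-ts=-s\ln s-(1-s)\ln(1-s)\in(0,\ln2].$$

This gives (2.1), and hence the upper bound in (2.2). The lower bound follows from $1+e^t\ge\max\{1,e^t\}$. By (2.2), $q$ is continuous, so by (2.1) it is 1-Lipschitz in each variable. The claims about $H$ follow. □

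## 3. The smoothing Newton-like method

Fix $\bar u>0$ and $\gamma\in(0,1)$ with $\gamma\bar u<1$, and set

$$\bar z=(\bar u,\mathbf 0)\in\mathbb R^{m+1},\qquad \psi(z)=\|H(z)\|^2,\qquad \beta(z)=\gamma\min\{1,\psi(z)\}.$$

**Algorithm 3.1** ([1]).

**Step 0.** Take $\delta\in(0,1)$, $\sigma\in(0,1/2)$ and $x^0\in\mathbb R^n$. Set $z^0=(\bar u,x^0)$ and $k=0$.

**Step 1.** Stop if $H(z^k)=0$.

**Step 2.** Let $\Delta z^k=(\Delta u^k,\Delta x^k)=H'(z^k)^+\big(\beta(z^k)\bar z-H(z^k)\big)$, the minimum-norm solution of

$$H(z^k)+H'(z^k)\Delta z^k=\beta(z^k)\bar z.\tag{3.1}$$

**Step 3.** Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$\psi(z^k+\lambda\Delta z^k)\le[1-2\sigma(1-\gamma\bar u)\lambda]\,\psi(z^k).\tag{3.2}$$

**Step 4.** Set $z^{k+1}=z^k+\lambda_k\Delta z^k$, increase $k$ by one and return to Step 1.

**Assumption 3.1.** At each iterate, $H'(z^k)$ has rank $m+1$.

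We abbreviate

$$\eta=\gamma\bar u,\qquad \tau=\sigma(1-\eta),\qquad h_k=\|H(z^k)\|,\qquad v_k=\beta(z^k)\bar u=\eta\min\{1,h_k^2\}.$$

Thus $0<\tau<1/2$, $v_k\le\eta h_k$ and $v_k\le h_k^2$. The first row of (3.1) reads $u^k+\Delta u^k=v_k$.

**Lemma 3.1.** *Under Assumption 3.1, the algorithm generates an infinite sequence, and for every $k$,*

$$u^k\ge v_k>0,\tag{3.3}$$

$$\psi'(z^k)\Delta z^k\le-2(1-\eta)h_k^2,\tag{3.4}$$

$$\tau\lambda_kh_k\le h_k-h_{k+1}.\tag{3.5}$$

*Proof.* Clearly (3.3) holds for $k=0$. Suppose that it holds for $k$. Then $h_k\geq u^k>0$, and (3.1) gives

$$\psi'(z^k)\Delta z^k=2(u^kv_k-h_k^2)\le-2(1-\eta)h_k^2.$$

Since $\sigma<1$, the test (3.2) is passed by all small $\lambda>0$, so $\lambda_k$ exists. Using $1-2\tau\lambda_k\le(1-\tau\lambda_k)^2$ in (3.2), we obtain (3.5). Finally,

$$u^{k+1}=(1-\lambda_k)u^k+\lambda_kv_k\ge v_k\ge v_{k+1},$$

and $v_{k+1}>0$ because $h_{k+1}\ge u^{k+1}>0$. □

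The next lemma takes the place of semismoothness.

**Lemma 3.2.** *Under Assumption 3.1, let $r^k=c(x^k+\Delta x^k)-c(x^k)-c'(x^k)\Delta x^k$. Then*

$$\|H(z^k+\Delta z^k)\|\le\sqrt{m+1}\,h_k^2+\|r^k\|.\tag{3.6}$$

*Proof.* Put $\ell_i=c_i(x^k)+c_i'(x^k)\Delta x^k$, so that $c_i(x^k+\Delta x^k)=\ell_i+r_i^k$. For $i\in E$, (3.1) says that $\ell_i=0$.

For $i\in I$, let $a,b>0$ be the values of $\partial_\mu\phi,\partial_\omega\phi$ at $(u^k,c_i(x^k))$. By Euler's identity (2.1), the corresponding row of (3.1) is

$$0=\big(au^k+b\,c_i(x^k)\big)+\big(a\Delta u^k+b\,c_i'(x^k)\Delta x^k\big)=av_k+b\,\ell_i.\tag{3.7}$$

Hence $\ell_i\le0$, and (2.2) gives $0\le\phi(v_k,\ell_i+r_i^k)\le v_k+|r_i^k|$.

So the first component of $H(z^k+\Delta z^k)$ is $v_k$, and the component belonging to any $i\in E\cup I$ has modulus at most $v_k+|r_i^k|$. Since $v_k\le h_k^2$, (3.6) follows. □

## 4. Convergence analysis

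Both theorems of [1] follow from a single statement.

**Theorem 4.1.** *Let Assumption 3.1 hold and let $z^*=(u^*,x^*)$ be an accumulation point of $\{z^k\}$. Suppose that there are $\varepsilon,M>0$ such that*

$$\|H'(z^k)^+\|\le M\quad\text{whenever}\quad\|z^k-z^*\|<\varepsilon.\tag{4.1}$$

*(i) Then $z^k\to z^*$ and $H(z^*)=0$.*

*(ii) If also $c'$ is Lipschitz continuous near $x^*$, then $\lambda_k=1$ for all large $k$, and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2).\tag{4.2}$$

*Proof.* (i) By (3.5) and continuity, $h_k$ decreases to $h_*=\|H(z^*)\|$. Put $C=2M/\tau$. Whenever $\|z^k-z^*\|<\varepsilon$, Step 2 and (3.5) give

$$\|\Delta z^k\|\le2Mh_k,\qquad \|z^{k+1}-z^k\|\le C(h_k-h_{k+1}).\tag{4.3}$$

Choose $j$ with $\|z^j-z^*\|+C(h_j-h_*)<\varepsilon$. Summing (4.3) shows inductively that $\|z^k-z^*\|<\varepsilon$ for all $k\ge j$. The step lengths are therefore summable, so $\{z^k\}$ converges, necessarily to $z^*$, and

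$$\|z^k-z^*\|\le C(h_k-h_*),\qquad k\ge j.\tag{4.4}$$

Suppose that $h_*>0$. Then $u^*\ge\eta\min\{1,h_*^2\}>0$ by (3.3), so $\psi'$ is continuous near $z^*$. Also $\lambda_k\to0$ by (3.5), so for large $k$ the value $\lambda_k/\delta$ fails the test (3.2). By the mean value theorem, some $\xi^k$ between $z^k$ and $z^k+(\lambda_k/\delta)\Delta z^k$ satisfies $\psi'(\xi^k)\Delta z^k>-2\tau h_k^2$. Subtracting (3.4), we get

$$\big(\psi'(\xi^k)-\psi'(z^k)\big)\Delta z^k>2(1-\sigma)(1-\eta)h_*^2>0.$$

But $\Delta z^k$ is bounded and $\xi^k,z^k\to z^*$, so the left side tends to zero. Hence $h_*=0$.

(ii) Now $h_k\to0$, so (4.3) and the Lipschitz continuity of $c'$ give $\|r^k\|=O(\|\Delta x^k\|^2)=O(h_k^2)$. By Lemma 3.2, there is $K$ with $\|H(z^k+\Delta z^k)\|\le Kh_k^2$ for large $k$. Thus $\lambda=1$ passes (3.2) once $K^2h_k^2\le1-2\tau$. Let $L$ be a Lipschitz constant of $H$ near $z^*$. For large $k$, (4.4) yields

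$$\|z^{k+1}-z^*\|\le Ch_{k+1}\le CKh_k^2\le CKL^2\|z^k-z^*\|^2.\qquad\square$$

We now deduce the theorems of [1], keeping their numbers. They are stated there under the following two assumptions.

**Assumption 4.1.** The set $\mathcal L=\{z\in\mathbb R_+\times\mathbb R^n:\|H(z)\|\le h_0\}$ is bounded.

**Assumption 4.2.** The derivative $c'$ is Lipschitz continuous on $X=\{x:(u,x)\in\mathcal L\text{ for some }u\}$.

All iterates lie in $\mathcal L$, so Assumption 4.1 guarantees that an accumulation point exists. It has no other role, and we omit it from the statements. Assumption 4.2 in [1] also includes bounds on $c$ and $c'$, which we do not need.

**Theorem 4.2.** *Suppose that $H'(z)$ has rank $m+1$ for every $z\in\mathbb R_{++}\times\mathbb R^n$. Then every accumulation point $z^*$ of $\{z^k\}$ satisfies $H(z^*)=0$.*

*Proof.* If $H(z^*)\ne0$, then $u^*>0$ by (3.3). So $H'(z)^+$ is continuous near $z^*$, and (4.1) holds. Theorem 4.1(i) gives $H(z^*)=0$, a contradiction. □

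**Theorem 4.3.** *Let Assumptions 3.1 and 4.2 hold, and let $z^*$ be an accumulation point of $\{z^k\}$ such that every $V\in\partial H(z^*)$ has rank $m+1$. Then $H(z^*)=0$, the whole sequence converges to $z^*$, and (4.2) holds.*

*Proof.* If (4.1) failed for all $\varepsilon$ and $M$, there would be iterates $z^{k_j}\to z^*$ with $\|H'(z^{k_j})^+\|\to\infty$. Since $H$ is locally Lipschitz, a subsequence of $H'(z^{k_j})$ converges, and its limit $V$ lies in $\partial H(z^*)$ by definition. This contradicts the continuity of $A\mapsto A^T(AA^T)^{-1}$ at $V$. So Theorem 4.1(i) applies.

Now $\|H(0,x^*)\|=0<h_0$, so $(0,x)\in\mathcal L$ for all $x$ near $x^*$. Thus $X$ is a neighborhood of $x^*$, and Theorem 4.1(ii) applies. □

## 5. Remarks and examples

We close by examining the rank assumptions.

**Remark 5.1.** If $I\ne\emptyset$, then $\partial H(z^*)$ contains a matrix of rank less than $m+1$ at every zero $z^*=(0,x^*)$ of $H$. To see this, take $i\in I$ and $g=\nabla c_i(x^*)$. The $x$-part of the row of $H'(t^2,x^*-tg)$ belonging to $i$ is

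$$\partial_\omega\phi\big(t^2,c_i(x^*-tg)\big)\,c_i'(x^*-tg).$$

Let $t\downarrow0$. If $g=0$, the second factor tends to zero. If $g\ne0$, then $c_i(x^*-tg)/t^2\to-\infty$, and the first factor tends to zero. In any limit matrix this row is therefore a multiple of the first row.

Thus the hypothesis of Theorem 4.3, here and in [1], can be met only by systems of equations. Our proof makes no use of this fact, and the following example shows that Theorem 4.1 is not restricted in this way. We do not claim that (4.1) holds for every system with inequalities.

**Example 5.1.** Fix $\gamma,\sigma,\delta$, let $\bar u$ be small, and consider the single inequality

$$c(x)=x+\eta x^2/16\le0,\qquad x\in\mathbb R.$$

Assumptions 4.1 and 4.2 hold, and $c'(x)^2=1+\eta c(x)/4$. Start with $c(x^0)=-4\bar u$. We claim that every iterate $(u,x)$ satisfies $0<u\le\bar u$ and $t:=c(x)/u\in[-5,-3]$.

Take such a point, and put $f=\ln(1+e^t)$ and $s=e^t/(1+e^t)$. Below, $o(1)$ refers to $\bar u\to0$ and is uniform over these points. We have $c'(x)^2=1+o(1)$ and $s\ge1/(1+e^5)$, so $H'(u,x)$ has a uniformly bounded inverse. Also $v=\eta u^2(1+f^2)$, and (3.7) gives

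$$c(x)+c'(x)\Delta x=(t-f/s)v.$$

Hence $(\Delta x)^2=u^2(t^2+o(1))$, and

$$\frac{c(x+\Delta x)}{v}=t-\frac fs+\frac{t^2}{16(1+f^2)}+o(1).$$

Since $0<f<0.05$ and $1\le f/s<1.05$, the right side is within $0.06+o(1)$ of $t-1+t^2/16\in[-4.5,-3.4]$. So it lies in $[-5,-3]$ for small $\bar u$. Moreover, $\psi(z+\Delta z)\le2v^2=o(1)\psi(z)$, so the full step is accepted. The claim follows by induction. Thus Assumption 3.1 and (4.1) hold, and Theorem 4.1 gives quadratic convergence.

**Example 5.2.** The rank hypothesis of [1, Theorem 4.2] is written for any $z^k\in\mathbb R_{++}\times\mathbb R^n$. We have read it as a condition at all such points, in agreement with the proof in [1], which takes a Newton step at $z^*$. If it is imposed only at the iterates, that theorem is false. Consider the single equation

$$c(x_1,x_2)=x_1^2+(x_2^2-1)^2=0.$$

It is solvable, and Assumption 4.1 holds. From a point with $x_2=0$ and $x_1\ne0$, the algorithm keeps $x_2=0$ and maps

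$$x_1\mapsto x_1-\lambda\,\frac{1+x_1^2}{2x_1}\qquad\text{for some }\lambda\in\{1,\delta,\delta^2,\dots\}.$$

Each of these countably many maps is at most two-to-one, so only countably many initial values of $x_1$ can ever lead to $x_1=0$. For any other start on the line $x_2=0$, Assumption 3.1 holds and accumulation points exist. None is a solution, because $c\ge1$ on that line.

This question of reading does not affect Theorem 4.3, which was proved under Assumption 3.1 and so covers both readings.
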